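# Identification of Delayed or Uncorrelated "Unobservable" Cyber Data Attacks up to the Information Limit in Power Systems with Distinct Modes

Claude

*Autonomous unpublished manuscript*

**Abstract**—This paper asks how many buses can be under successive unobservable data attacks before an operator with no dynamic model and no clean record fails to locate them. Matrix decomposition is guaranteed for about $n/r$ of $n$ buses when the synchrophasor data have rank $r$. We give a polynomial-time method that tolerates $k$ buses when no mode shape can be imitated from $2k$ buses. This condition is necessary even with a known model, and for an observable grid with dense mode shapes it allows every $k<n/2$.

We assume that the modes are distinct, that they stay visible without the attacked buses, and that the network matrix permits stable sparse recovery. All bounds are polynomial in the margins of these conditions and in the signal amplitudes. The attack is a fixed linear function of the present state plus an injection, and the injection is what we locate. It must be nearly uncorrelated with the state at short lags or, for fully excited first-order linear dynamics, computed with a latency of two samples. Under stable linear dynamics, independent noise of known covariance and random losses, $t$ samples locate injections of power of order $t^{-1/2}$. A latency of one sample can force exponentially many samples, and repeated modes make the problem at least as hard as finding a planted sparse vector.

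**Index Terms**—cyber data attacks, synchrophasor measurements, modal decomposition, sparse recovery.

## I. Introduction

An intruder who knows the configuration of a power network can alter several measurements so that they agree with a false state [2]. No test on a single time instant reveals such an attack. If the same phasor measurement units (PMUs) are attacked at all times, the operator also has no clean record of them.

Gao *et al.* [1] observed that these attacks can still be located, because an intruder who does not know the system dynamics produces abnormal time series. They decompose the data into a rank-$r$ matrix and a transformed column-sparse matrix. Their guarantee covers $k=O(n/r)$ attacked buses and needs $k\mu<1$, where $\mu$ is the coherence of the network matrix.

That decomposition is unchanged when the time instants are shuffled, so it uses the dynamics only through the rank. A better static algorithm is unlikely to remove the dependence on $r$. The static problem contains the planted sparse vector problem, which is conjectured to be intractable once $k$ exceeds $n^{3/2}/r$ by polylogarithmic factors [8]. In contrast, an operator who knows the dynamics can tolerate up to half of the sensors [10]–[12].

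This paper shows that, when the modes are distinct, the order of the samples closes this gap for two classes of intruders. Lagged covariances let the operator isolate one modal frequency at a time. At each frequency the true system contributes at most one direction, whatever its rank. The search for an attack then takes place in a plane.

Our contributions are as follows.

1. We give a polynomial-time identification method for distinct, well-conditioned modes and any network matrix with a stable sparse decoder. It tolerates $k$ buses whenever every mode shape is far from being $2k$-sparse. It applies to injections that are uncorrelated with the state. Under fully excited first-order dynamics, it also applies to an intruder who sees the entire state two samples late (Theorem 1).
2. For stable linear dynamics and such intruders, we prove a finite-sample guarantee with random losses and independent noise of known covariance (Theorem 2). The analysis of lost measurements was left open in [1].
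3. We show that neither the sparsity condition nor the latency of two can be relaxed. Under the conjecture of [8], distinct modes cannot be dispensed with either (Theorem 3).

Section II gives the model and related work. Sections III and IV treat noiseless and noisy measurements. Section V gives the limits, and Section VI concludes. The proofs are in the Appendix.

## II. Problem Formulation and Related Work

### A. Modal structure of PMU measurements

The observed matrix is, as in [1],
$$M=L+CW^T+N\in\mathbb C^{t\times p}. \tag{1}$$
Here $L$ holds the true phasors of $p$ channels at $t$ instants, and $N$ is noise. The known matrix $W\in\mathbb C^{p\times n}$ has unit-norm columns and maps bus voltages to channels. The columns of $C$ vanish outside an unknown set $S$ of at most $k$ buses, $k\ge1$. We write $l_\tau$ and $c_\tau$ for the transposed rows of $L$ and $C$. Sequences on $1\le\tau\le t$ are extended by zero to all integers.

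**Table I: Notations**

| Symbol | Meaning |
|---|---|
| $X^\dagger,\ X^+,\ \sigma_i(X)$ | conjugate transpose, pseudo-inverse, $i$th largest singular value |
| $\lVert X\rVert$ | spectral norm |
| $[X]_+$ | positive semidefinite part of a Hermitian matrix |
| $\mathrm{col}(X_\ell)_{\ell<d}$ | $X_0,\dots,X_{d-1}$ stacked vertically |
| $P_T$ | orthogonal projector onto the complement of the span of the columns of $W$ indexed by $T$ |
| $\langle u,v\rangle_\ell$ | $t^{-1}\sum_{\tau\in\mathbb Z}u_{\tau+\ell}v_\tau^\dagger$, the lag-$\ell$ covariance of two sequences |
| $\lVert u\rVert_{\rm rms}$ | $(\operatorname{tr}\langle u,u\rangle_0)^{1/2}$ |

We write the true data in modal form:
$$l_\tau=Hx_\tau,\qquad w_\tau:=x_\tau-Ax_{\tau-1},\qquad A=\mathrm{diag}(z_1,\dots,z_q). \tag{2}$$
The *modes* $z_m$ satisfy $|z_m|\le1$. The *mode shapes* $h_m$ are the unit-norm columns of $H\in\mathbb C^{p\times q}$. The operator knows none of $q$, $A$ and $H$.

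Equation (2) has two uses. For a linear system of order $q$, the sequence $w$ is the ambient excitation. The order may exceed $p$, so $L$ need not have low rank.

For an arbitrary matrix $L$ of rank $r$, let $x_\tau\in\mathbb C^r$ be the coordinates of $l_\tau$ in a basis of the span of all the $l_\tau$. Let $A=\langle x,x\rangle_1\langle x,x\rangle_0^{-1}$ be the least-squares one-step predictor, as in dynamic mode decomposition [19]. Its eigenvalues lie in the closed unit disc. If they are distinct, a change of basis gives (2) with $q=r$ and
$$\langle w,x\rangle_1=0. \tag{3}$$
This second use assumes no dynamic model.

### B. Unobservable cyber data attacks and problem formulation

We split the attack as
$$c_\tau=Kx_\tau+a_\tau, \tag{4}$$
where the rows of $K$ and the entries of $a_\tau$ vanish outside $S$. The term $Kx_\tau$ lets the intruder erase, rescale or mix the true signals without delay. Such a term is also outside the guarantee of [1], and attacks of this kind are known to bypass matrix decomposition [9].

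We call $a$ the *injection* and $\pi_j=t^{-1}\sum_\tau|a_{\tau,j}|^2$ its *power* at bus $j$. With $V=H+WK=[v_1,\dots,v_q]$, the noiseless measurements are $y_\tau=Vx_\tau+Wa_\tau$. The goal is to report every bus with non-negligible $\pi_j$ and no bus outside $S$.

Fix a window length $d\ge1$, a margin parameter $\kappa\ge2$ and an accuracy $\epsilon>0$. Put $\Pi=\langle x,x\rangle_0$. An instance is *$\kappa$-regular* if $n,p,d,\|K\|,\|x\|_{\rm rms},\|a\|_{\rm rms}$ are at most $\kappa$ and the following hold.

- **(A1) Distinct modes.** $|z_m-z_{m'}|\ge1/\kappa$ for $m\ne m'$.
- **(A2) No sparse mode shape.** $\|P_Th_m\|\ge1/\kappa$ for all $m$ and all $|T|\le2k$.
- **(A3) Visibility without $S$.** The block matrix $[P_SHA^{i+j}\Pi H^\dagger P_S]_{0\le i,j<d}$ has $q$th singular value at least $1/\kappa$.
- **(A4) Stable decoding.** $\|Wb\|\ge\|b\|/\kappa$ for all $2k$-sparse $b$, and $W$ has a decoder as defined next.

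For $d=1$, (A3) says that $L$ keeps its rank when the attacked directions are projected out.

A vector $b$ is *$J$-admissible* if it vanishes on $J$ and has at most $k-|J|$ nonzero entries. A *decoder* is a polynomial-time map $\mathrm{Dec}(J,f)$, defined for $|J|\le k$, that returns a $J$-admissible $\hat b$ such that
$$\|\hat b-b\|\le\kappa\big(\|f-P_JWb\|+\epsilon\big)\quad\text{for every $J$-admissible } b. \tag{5}$$

**Lemma 1.** *(A4) holds if $W$ has full column rank and $\sigma_n(W)\ge2/\kappa$. It also holds if $W$ has restricted isometry constant $\delta_{3k}\le0.6$ and $\kappa$ exceeds an absolute constant.*

We assume one of two conditions on the intruder.

- **(U) Uncorrelated injection.** $\|\langle w,x\rangle_\ell\|\le\epsilon$ for $1\le\ell<2d$, and $\|\langle x,a\rangle_\ell\|\le\epsilon$ for $|\ell|<2d$.
- **(D) Delayed injection.** $d=1$, all $|z_m|\le1-1/\kappa$, and $\langle w,w\rangle_0\succeq I/\kappa$. Moreover, $\|\langle w,x\rangle_\ell\|\le\epsilon$ for $\ell=1,2$, and $\|\langle w,a\rangle_\ell\|\le\epsilon$ for $-1\le\ell\le2$.

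Under (D) the injection may depend strongly on the state. It only has to be uncorrelated with the most recent excitation.

### C. Connections to existing work

The method of [1] builds on outlier pursuit [3], and a related dictionary model is analyzed in [4]. Their guarantees, and those of other robust subspace methods [5], [6], allow an attacked fraction of about $1/r$ in the worst case. For Gaussian factors and $W=I$, robust covariance estimation [7] reaches about $n^{3/2}/r^{1+\delta}$ columns for any fixed $\delta>0$. Several of these results allow arbitrary attack matrices, and ours do not. Under (U) or (D), however, the rank no longer divides the number of tolerated buses.

With a known model, the state can be recovered under $k$ attacks exactly when it is observable after any $2k$ sensors are removed [10]. The expression of this condition through sparse mode shapes appears in [11]. Mao *et al.* [12] show that recovery is NP-hard in general and polynomial when the eigenvalues have geometric multiplicity one. Our result is a counterpart of theirs for an unknown model, unknown excitation and noisy data.

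Other data-driven work uses input–output data [13], a clean trajectory [14], active probing [16], or attacks that are sparse in time [17]. Certified identification from poisoned data alone is impossible without further assumptions [15].

Several of our tools are classical. Separating sources by lagged covariances is standard [18], [20]. Scanning the complex plane for small residuals appears in [21]. One step of our method uses Capon's minimum-variance filter [22], and the correction for lost data follows [23]. The separation results assume a well-behaved model for every source. Here the injection can have any rank, spectrum and conditioning, and it can share the modes of the grid.

## III. Attack Identification without Noise

### A. Identification method and guarantee

The method uses matrices $\hat R_0,\dots,\hat R_{2d}$, with $\hat R_0$ Hermitian, such that
$$\|\hat R_\ell-\langle y,y\rangle_\ell\|\le\epsilon. \tag{6}$$
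Without noise we take $\hat R_\ell=\langle y,y\rangle_\ell$. Let $g=d$ under (U) and $g=2$ under (D). Set $F_\ell=[\hat R_\ell,\dots,\hat R_{\ell+g-1}]$ for $0\le\ell\le d$. For a set of buses $J$ and $z\in\mathbb C$, define
$$Y_z=\mathrm{col}\big(P_J(F_{\ell+1}-zF_\ell)\big)_{\ell<d},\qquad G_z=(I+\epsilon^{-2}Y_z^\dagger Y_z)^{-1/2},\qquad \Phi_z=P_JF_0G_z. \tag{7}$$
The matrix $\Phi_z$ keeps the spatial patterns whose covariances evolve like $z^\ell$. Let $\mathcal Z$ be an $\epsilon$-net of the closed unit disc.

---

**Method 1: Modal attack identification**

**Require:** $\hat R_\ell$, $W$, $k$, $d$, $\kappa$, $\epsilon$, the case (U) or (D), and thresholds $\lambda_1,\dots,\lambda_4$.

**Step 1 (remove sparse modes).** Start with $J=\emptyset$. For each $z\in\mathcal Z$, let $u$ run over an $\epsilon$-net of the unit sphere in the span of the two leading right singular vectors of $\Phi_z$. Compute $\hat b=\mathrm{Dec}(J,\Phi_zu)$. If
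$$\|\hat b\|_\infty>\lambda_1\big(\epsilon+\|\Phi_zu-P_JW\hat b\|\big), \tag{8}$$
add the index of a largest entry of $\hat b$ to $J$ and restart the scan. Stop when no pair $(z,u)$ satisfies (8).

**Step 2 (estimate the true modes).** Among the $z\in\mathcal Z$ with $\sigma_1(\Phi_z)\ge1/\lambda_2$, choose a maximal set $\{\hat z_m\}$ with mutual distances at least $1/(2\kappa)$. Put $\hat A=\mathrm{diag}(\hat z_m)$. Let $\hat V$ collect the leading left singular vectors of the $\Phi_{\hat z_m}$.

**Step 3 under (U) (score the buses).** Let $\hat Q$ project onto the orthogonal complement of the range of $\mathrm{col}(\hat V\hat A^\ell)_{\ell<d}$. Put $Z=\hat Q\,\mathrm{col}(P_J\hat R_\ell)_{\ell<d}$. Apply $\mathrm{Dec}(\emptyset,\cdot)$ to each column of $Z^\dagger$ to obtain $\hat B$. Let $s_j$ be the norm of row $j$ of $\hat B$.

**Step 3 under (D) (score the buses).** For each $m$, put
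$$X_m=P_J\big[(1+|\hat z_m|^2)\hat R_0-\overline{\hat z_m}\hat R_1-\hat z_m\hat R_1^\dagger\big]P_J .$$
Let $\phi_m$ minimize $\phi^\dagger[X_m]_+\phi$ subject to $\phi^\dagger\hat V=e_m^T$ and $\|\phi\|\le\lambda_3$. Put $\Psi=[\phi_1,\phi_2,\dots]$ and $\Xi=(I-\hat V\Psi^\dagger)P_J$. Apply $\mathrm{Dec}(J,\cdot)$ to each column of $\Xi[\hat R_0]_+^{1/2}$ to obtain $\hat B$. Let $s_j$ be the squared norm of row $j$ of $\hat B$.

**Return** $\hat S=J\cup\{j:s_j>\lambda_4\epsilon\}$.

---

We count singular value decompositions and convex quadratic programs as polynomial-time operations.

**Theorem 1.** *There are absolute constants $\gamma,\gamma_1,\dots,\gamma_4$ with the following property. Suppose that the instance is $\kappa$-regular, that (U) or (D) holds, that (6) holds, and that $\epsilon\le\kappa^{-\gamma}$. Then Method 1 with $\lambda_i=\kappa^{\gamma_i}$ runs in time polynomial in $\kappa$ and $1/\epsilon$, and*
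$$\{j:\pi_j\ge\kappa^\gamma\epsilon\}\subseteq\hat S\subseteq S. \tag{9}$$

If every attacked bus reaches the threshold in (9), then $\hat S=S$. For $N=0$ and $d=1$, the operator then knows the unaffected channels exactly. It also knows the column space of $L$, which equals that of $MP_S^T$. These are the conclusions of [1, Theorem 1]. For a purely additive intruder, the operator also obtains the attacked phasors, which the static model cannot provide.

**Corollary 1.** *In Theorem 1, suppose that $N=0$, $d=1$, $K=0$ and $\hat S=S$. Then a matrix $\hat L$ with $\|\hat L-L\|_F\le\kappa^{\gamma}\epsilon\sqrt t$ can be computed in polynomial time.*

### B. Discussion of $k$ and the assumptions

The rank is constrained only by (A3) and the margins. Suppose that $W$ has full column rank and that every mode shape is $W$ times a vector with no zero entry. Then (A2) and (A4) hold, with a suitable $\kappa$, for every $k<n/2$. For a flat Gaussian $W$ with normalized columns, (A4) holds with high probability for $k$ of order $p/\log(en/p)$ [24, Ch. 9].

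Condition (U) is simple for rank-$r$ data with $d=1$. By (3), it asks only that the injection be nearly uncorrelated with $x$ at lags $-1,0,1$. The data may be nonlinear and nonstationary.

If the data are also predictable, (U) holds for every regular attack. Choose $K$ by least squares, so that $\langle x,a\rangle_0=0$. Then $\langle x,a\rangle_1=\langle w,a\rangle_1$ and $A\langle x,a\rangle_{-1}=-\langle w,a\rangle_0$. When all $|z_m|\ge1/2$, (U) holds with $\epsilon=2\kappa\|w\|_{\rm rms}$. In this case $t\pi_j$ is the squared distance from column $j$ of $C$ to the column space of $L$.

We next give an example in which $\kappa$ is polynomial in $n$. Let $W$ have full column rank, with $p$ and $1/\sigma_n(W)$ polynomial in $n$. Take $d=1$, $q=r\le n/4$, $k=\lfloor(n-1)/2\rfloor$ and $z_m=\frac12e^{2\pi im/r}$. Let the modes be driven by independent white Gaussian sequences of unit variance. Let $H$ be $WG$ with normalized columns, where $G$ is an $n\times r$ standard complex Gaussian matrix.

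With high probability all entries of $G$ exceed $n^{-2}$ in modulus, which gives (A2). Now consider $n'\ge n/2$ rows of $G$. They map a fixed unit vector to norm below $\theta\sqrt{n'}$ with probability at most $(e\theta^2)^{n'}$. Also, $\|G\|\le5\sqrt{n'}$ with high probability. Take $\theta=10^{-3}$, a $(\theta/10)$-net of size at most $(30/\theta)^{n'}$, and a union bound over at most $4^{n'}$ row sets. All these submatrices then have least singular value of order $\sqrt n$. This gives (A3) for every $S$, once $t$ is large enough that $\Pi\succeq I/2$.

Thus, against intruders of polynomial amplitude who satisfy (U) or (D), any minority of the buses can be handled at rank $n/4$. At that rank $n/r$ is a constant and $n^{3/2}/r$ is of order $\sqrt n$.

### C. Proof sketch of Theorem 1

From now on, $X\lesssim Y$ means $X\le\kappa^{c}Y$ for an absolute constant $c$. The symbol $O(\delta)$ denotes a matrix whose norm is $\lesssim\delta$, or a sequence whose rms norm is $\lesssim\delta$. The thresholds are fixed in the order $\lambda_1,\dots,\lambda_4$. Each may enter the constants after it is fixed, and $\gamma$ is chosen last. Lemmas 2–6 assume the hypotheses of Theorem 1.

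The first lemma is the only input to Steps 1 and 2 that depends on (U) or (D). It shows that some bounded combination of the data responds to each true mode and not to the injection.

**Lemma 2.** *There are matrices $\Gamma$, $D_\ell$ and $\Theta$ of norm $\lesssim1$, with the rows of $D_\ell$ vanishing outside $S$, such that for $0\le\ell\le d$*
$$F_\ell=VA^\ell\Gamma+WD_\ell+O(\epsilon),\qquad F_\ell\Theta=VA^\ell+O(\epsilon). \tag{10}$$

Consequently, $\Phi_z$ contains only one direction that does not come from the attack.

**Lemma 3.** *Let $J\subseteq S$ and $|z|\le1$, and let $z_m$ be a mode nearest to $z$.*

*(a) There is a linear functional $\alpha$ of norm $\lesssim1$ such that, for $\|u\|\le1$,*
$$\Phi_zu=\alpha(u)P_Jv_m+P_JWb+O(\epsilon),\qquad|\alpha(u)|\,|z-z_m|\lesssim\epsilon,$$
*where $b=b(u)$ is supported on $S\setminus J$.*

*(b) There is $u$ with $\|u\|\lesssim1+|z-z_m|/\epsilon$ and $\Phi_zu=P_Jv_m+O(\epsilon)$.*

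Every plane contains a unit vector with $\alpha(u)=0$. A large second singular value of $\Phi_z$ therefore exposes a sparse pattern. Step 1 removes a bus exactly by a projection, so errors do not accumulate.

**Lemma 4.** *For a suitable $\lambda_1$, Step 1 maintains $J\subseteq S$. When it stops, every $z\in\mathcal Z$ satisfies $\sigma_2(\Phi_z)\lesssim\epsilon$ and $\sigma_1(\Phi_z)\min_m|z-z_m|\lesssim\epsilon$.*

**Lemma 5.** *For a suitable $\lambda_2$, Step 2 returns exactly $q$ points. After reordering, $\hat A=A+O(\epsilon)$ and $\hat V=P_JV\Lambda+O(\epsilon)$, where $\Lambda$ is diagonal and $\|\Lambda\|,\|\Lambda^{-1}\|\lesssim1$.*

Step 1 may miss injections that have no sharp mode. Step 3 finds them using the model learned in Step 2.

**Lemma 6.** *For a suitable $\lambda_3$, we have $s_j\lesssim\epsilon$ for $j\notin S$, and $\pi_j\lesssim s_j+\epsilon$ for $j\in S\setminus J$.*

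Choose $\lambda_4$ above the first constant in Lemma 6. Lemmas 4 and 6 then give (9). Step 1 makes at most $k+1$ scans, each over a constant multiple of $\epsilon^{-5}$ pairs. This gives the running time and proves Theorem 1.

## IV. Attack Identification with Noise and Missing Data

Suppose that the rows of $N$ are independent, with mean zero, known covariance $\Sigma$ and fourth norm moments at most $\kappa^4$. Each entry of $M$ is received independently with known probability $\rho\ge1/\kappa$. The noise, the losses and the pair $(x,a)$ are mutually independent. Let $\tilde y_\tau$ be the received row, with lost entries set to zero, divided by $\rho$. We use
$$\hat R_0=\langle\tilde y,\tilde y\rangle_0-(1-\rho)\,\mathrm{diag}\langle\tilde y,\tilde y\rangle_0-\Sigma,\qquad\hat R_\ell=\langle\tilde y,\tilde y\rangle_\ell\quad(\ell\ge1). \tag{11}$$

Let the deviation from the operating point follow $x_\tau=Ax_{\tau-1}+w_\tau$ for all integers $\tau$, with $|z_m|\le1-1/\kappa$. The state is adapted to a filtration $(\mathcal F_\tau)$, and $\mathbb E[w_\tau\mid\mathcal F_{\tau-1}]=0$. We assume that $\mathbb E\|x_\tau\|^4$ and $\mathbb E\|a_\tau\|^4$ are at most $\kappa^4$. The set $S$ and the matrix $K$ are fixed, with $\|K\|\le\kappa$. Regularity and the covariances refer to the record on $1\le\tau\le t$, extended by zero as before.

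The intruder has *latency* $\Delta$ if $a_\tau$ is $\mathcal F_{\tau-\Delta}$-measurable. It may know the model, use private randomness, and see the whole state up to time $\tau-\Delta$. Replaying the true signals with delay $\Delta$ is one example.

**Theorem 2.** *There are absolute constants $\gamma',\gamma''$ with the following property. In the setting above, let $t\ge\kappa^{\gamma'}$ and assume one of:*

*(i) $\Delta\ge2d+\kappa\log t$;*

*(ii) $\Delta=2$ and $d=1$.*

*Run Method 1 on (11) with $\epsilon=\kappa^{\gamma''}/\sqrt t$, in case (U) for (i) and case (D) for (ii). Outside an event of probability $1/\kappa$, the following holds. If the record is $\kappa$-regular, and in case (ii) also $\langle w,w\rangle_0\succeq I/\kappa$, then the method takes time polynomial in $t$ and*
$$\{j:\pi_j\ge\kappa^{\gamma'}/\sqrt t\}\subseteq\hat S\subseteq S.$$

The injection may lie far below the noise. In case (i), the true data may have full rank.

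The exponent of $t$ is optimal. Under standard complex Gaussian noise, a white Gaussian injection of variance $\nu$ at one bus changes the law of $M$ by a Kullback–Leibler divergence of at most $t(\nu-\log(1+\nu))\le t\nu^2/2$. It cannot be detected when $\nu\sqrt t\to0$.

**Lemma 7.** *Every covariance that (U) bounds by $\epsilon$ has expected squared norm $\lesssim1/t$ in case (i). The same holds for (D) in case (ii).*

**Lemma 8.** *If $t^{-1}\sum_\tau\mathbb E\|y_\tau\|^4\lesssim1$, then $\mathbb E\|\hat R_\ell-\langle y,y\rangle_\ell\|^2\lesssim1/t$ for $0\le\ell\le2d$.*

Theorem 2 follows from these lemmas, Markov's inequality and Theorem 1. Lemma 8 does not use the dynamics. Hence Theorem 1 also applies to noisy, incomplete observations of the arbitrary low-rank data of Section III-B, provided their fourth moments are bounded.

## V. Limits of Attack Identification

In the planted sparse vector problem [8, Model 1.1], one observes $[b,\,G]\,U\in\mathbb R^{n\times(r+1)}$ and must find $b$ up to scale. Here $G$ is Gaussian, $U$ is an unknown orthogonal matrix, and $b$ is Bernoulli–Gaussian with density $\beta$. Mao and Wein prove a low-degree lower bound when $r\beta$ exceeds $\sqrt n$ by a polylogarithmic factor. They conjecture that no polynomial-time algorithm succeeds there.

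**Theorem 3.**

*(a) Suppose that some mode shape lies in the span of $2k$ columns of $W$, and that the modal coordinates are independent stationary Gaussian processes. There are two attacks with different sets $S$, each with $|S|\le k$ and with $a$ independent of $x$, under which $M$ has the same law. No method returns $S$ with probability above $1/2$ for both, even if it knows $A$ and $H$.*

*(b) Let $q\ge2$, $n=2q+1$, $k=q$ and $W=I$. There are two scenarios that satisfy the hypotheses of Theorem 2(ii) with $\kappa$ polynomial in $n$, except that $\Delta=1$. In each, some bus has $\mathbb E\pi_j\ge1/2$. If $t\le4^{q-3}$, no method returns a nonempty subset of $S$ with probability above $5/8$ in both.*

*(c) Suppose that some polynomial-time method achieves the conclusion of Theorem 2 without (A1). Then the planted sparse vector problem can be solved in polynomial time, with high probability, for all $r\le n/4$ and $1/n\le\beta\le1/3$.*

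In part (b), the regularity conditions on the record hold with high probability once $t$ exceeds a polynomial in $n$. Parts (a) and (b) are unconditional. Part (c) is a reduction, and it implies hardness under the conjecture of [8].

## VI. Conclusion

We have shown that a grid with distinct, well-conditioned modes can locate uncorrelated or delayed injections without a dynamic model or clean data. Given a stable decoder for the network matrix, the tolerated number of buses is the same as with a known model. The cost is polynomial, and random losses and independent noise of known covariance are allowed.

The exponents of $\kappa$ are not optimized, and we report no numerical experiments. Attacks with $a=0$ are not identified. It remains open whether an intruder with no latency can be handled in polynomial time under an assumption stronger than (A2), such as well-conditioned observability after removing any $2k$ buses.

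## Appendix

We use three facts throughout. First, $\langle u,v\rangle_\ell^\dagger=\langle v,u\rangle_{-\ell}$ and $\|\langle u,v\rangle_\ell\|\le\|u\|_{\rm rms}\|v\|_{\rm rms}$. For $J\subseteq S$ we have $P_SP_J=P_S$, $P_SV=P_SH$ and $P_Sy=P_SHx$.

Second, $P_JWb=W(b+b')$ for some $b'$ supported on $J$. Hence (A4) gives
$$\|P_JWb\|\ge\|b\|/\kappa\quad\text{if }J\subseteq T,\ |T|\le2k,\ \operatorname{supp}b\subseteq T\setminus J. \tag{12}$$

Third, the matrix in (A3) equals $\mathcal H_S\Gamma_S$, where
$$\mathcal H_S=\mathrm{col}(P_SHA^\ell)_{\ell<d},\qquad\Gamma_S=[\Pi H^\dagger P_S,\ \dots,\ A^{d-1}\Pi H^\dagger P_S].$$
Since $q\le pd$, both factors have norm $\lesssim1$. Therefore
$$\sigma_q(\mathcal H_S)\gtrsim1,\qquad\sigma_q(\Gamma_S)\gtrsim1. \tag{13}$$

### A. Proof of Lemma 1

Suppose that $W$ has full column rank. Write $f=P_JWb+e$ with $b$ admissible. Outside $J$, the vector $W^+f$ equals $b+W^+e$. Keeping its $k-|J|$ largest entries outside $J$ gives $\|\hat b-b\|\le2\|W^+\|\|e\|$.

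Now let $\delta_{3k}\le0.6$. For $2k$-sparse $b$ vanishing on $J$, the identity $P_JWb=W(b+b')$ gives $0.4\|b\|^2\le\|P_JWb\|^2\le1.6\|b\|^2$. We use [24, Theorem 6.12]: if a matrix has $\delta_{2k}<4/\sqrt{41}$, then $\ell_1$ minimization with residual at most $\delta$ recovers any $k$-sparse feasible vector to within an absolute constant times $\delta$.

Apply this to the columns of $P_JW$ outside $J$, for $\delta=\epsilon,2\epsilon,4\epsilon,\dots$ until $\delta\ge\|f\|$. Prune each feasible solution to its $k-|J|$ largest entries, and return the candidate with the least residual. Let $\varrho$ be the least residual of any admissible vector. One trial has $\varrho\le\delta\le2\varrho+\epsilon$, so the returned residual is at most a constant times $\varrho+\epsilon$. The lower isometry bound gives (5). ∎

### B. Proof of Lemma 2

Let $\zeta_\tau=\mathrm{col}(y_{\tau-j})_{j<g}$, $\Gamma=\langle x,\zeta\rangle_0$ and $D_\ell=\langle a,\zeta\rangle_\ell$. By (6),
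$$F_\ell=V\langle x,\zeta\rangle_\ell+WD_\ell+O(\epsilon).$$
For $1\le\ell\le d+g-1$ we have
$$\langle w,y\rangle_\ell=\langle w,x\rangle_\ell V^\dagger+\langle w,a\rangle_\ell W^\dagger=O(\epsilon).$$
This is immediate under (D). Under (U), use $\langle w,a\rangle_\ell=\langle x,a\rangle_\ell-A\langle x,a\rangle_{\ell-1}$. Hence
$$\langle x,\zeta\rangle_\ell=A\langle x,\zeta\rangle_{\ell-1}+\langle w,\zeta\rangle_\ell=A^\ell\Gamma+O(\epsilon),\qquad1\le\ell\le d.$$
This proves the first identity in (10). For the second, it suffices to find $\Theta$ of norm $\lesssim1$ with $\Gamma\Theta=I+O(\epsilon)$ and $D_\ell\Theta=O(\epsilon)$.

*Case (U).* Take $\Theta=\Gamma_S^+$. By (13), $\|\Theta\|\lesssim1$, and $\Theta=(I_d\otimes P_S)\Theta$. Block $j$ of $\Gamma(I_d\otimes P_S)$ is $\langle x,x\rangle_jH^\dagger P_S=A^j\Pi H^\dagger P_S+O(\epsilon)$. Thus $\Gamma\Theta=I+O(\epsilon)$. Block $j$ of $D_\ell(I_d\otimes P_S)$ is $\langle a,x\rangle_{\ell+j}H^\dagger P_S$, which is $O(\epsilon)$ because $\ell+j<2d$.

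*Case (D).* Put $H^-=(P_SH)^+P_S$, so that $H^-y=x$. Put $\Omega=\langle w,w\rangle_0$ and $\Theta^\dagger=\Omega^{-1}[H^-,\,-AH^-]$. Then $\|\Theta\|\lesssim1$ and $\Theta^\dagger\zeta=\Omega^{-1}w$. Consequently
$$\Gamma\Theta=\langle x,w\rangle_0\Omega^{-1}=I+A\langle w,x\rangle_1^\dagger\Omega^{-1}=I+O(\epsilon).$$
Also $D_\ell\Theta=\langle w,a\rangle_{-\ell}^\dagger\Omega^{-1}=O(\epsilon)$ for $\ell=0,1$. ∎

### C. Proof of Lemma 3

Let $\theta=G_zu$. By (7),
$$\|u\|^2=\|\theta\|^2+\epsilon^{-2}\|Y_z\theta\|^2. \tag{14}$$

(a) Here $\|\theta\|\le1$ and $\|Y_z\theta\|\le\epsilon$. Multiplying $Y_z\theta$ by $I_d\otimes P_S$ and using (10) gives $\mathcal H_S(A-zI)\Gamma\theta=O(\epsilon)$. By (13),
$$|z_{m'}-z|\,|(\Gamma\theta)_{m'}|\lesssim\epsilon\quad\text{for all }m'.$$
For $m'\ne m$, (A1) gives $|z_{m'}-z|\ge1/(2\kappa)$. Hence $\Gamma\theta=\alpha(u)e_m+O(\epsilon)$ with $\alpha(u)=(\Gamma G_zu)_m$, and $|\alpha(u)||z-z_m|\lesssim\epsilon$. Substitute this in $\Phi_zu=P_JF_0\theta$. Take $b$ to be $D_0\theta$ with its entries in $J$ set to zero.

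(b) Take $\theta=\Theta e_m$ and $u=G_z^{-1}\theta$. By (10), $F_\ell\theta=z_m^\ell v_m+O(\epsilon)$. Thus $\|Y_z\theta\|\lesssim\epsilon+|z-z_m|$, and (14) gives the bound on $u$. ∎

### D. Proof of Lemma 4

Suppose that $J\subseteq S$. For a tested pair $(z,u)$, let $f=\Phi_zu$ and $\varrho=\epsilon+\|f-P_JW\hat b\|$. By Lemma 3(a),
$$\alpha(u)P_Jv_m+P_JW(b-\hat b)=O(\varrho).$$
The set $T=S\cup\operatorname{supp}\hat b$ has at most $2k$ elements. Applying $P_T$ gives $\alpha(u)P_Th_m=O(\varrho)$, so $|\alpha(u)|\lesssim\varrho$ by (A2). Then (12) gives $\|b-\hat b\|\lesssim\varrho$, with a constant that does not involve $\lambda_1$. Choose $\lambda_1$ above that constant. If (8) holds, $b$ is nonzero at the selected index, so the index lies in $S\setminus J$.

Now suppose that Step 1 has stopped. The vector $b$ is $J$-admissible, and $\|f-P_JWb\|\lesssim\epsilon+|\alpha(u)|$. By (5), $\varrho\lesssim\epsilon+|\alpha(u)|$. Since (8) fails, $\|\hat b\|\lesssim\varrho$. Therefore
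$$\|\Phi_zu\|\lesssim\epsilon+|\alpha(u)|. \tag{15}$$
Both $\Phi_z$ and $\alpha$ have norm $\lesssim1$, so (15) extends from the net to every unit vector of the leading plane. Taking $u$ in this plane with $\alpha(u)=0$ gives $\sigma_2(\Phi_z)\lesssim\epsilon$. Taking the leading singular vector and multiplying (15) by $|z-z_m|\le2$ gives the other claim. ∎

### E. Proof of Lemma 5

By (A2), $\|P_Jv_m\|\ge\|P_Sh_m\|\ge1/\kappa$. Each $z_m$ has a point $z\in\mathcal Z$ within distance $\epsilon$. Lemma 3(b) gives $\sigma_1(\Phi_z)\gtrsim1$ there. Choose $\lambda_2$ so that these points are retained.

By Lemma 4, every retained point is within $O(\epsilon)$ of a mode. For $\gamma$ large, the retained points form $q$ clusters of diameter less than $1/(2\kappa)$, at mutual distances more than $1/(2\kappa)$. Step 2 therefore picks one point from each cluster.

At $z=\hat z_m$, Lemma 3(b) gives $P_Jv_m=\Phi_zu+O(\epsilon)$ with $\|u\|\lesssim1$. Since $\sigma_2(\Phi_z)\lesssim\epsilon$, it follows that $P_Jv_m=\beta_m\hat v_m+O(\epsilon)$, where $\hat v_m$ is column $m$ of $\hat V$. The bounds on $\|P_Jv_m\|$ give $1\lesssim|\beta_m|\lesssim1$. Take $\Lambda=\mathrm{diag}(1/\beta_m)$. ∎

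### F. Proof of Lemma 6

*Case (U).* Let $\mathcal H_J=\mathrm{col}(P_JVA^\ell)_{\ell<d}$, and let $Q$ project onto the orthogonal complement of its range. Since $(I_d\otimes P_S)\mathcal H_J=\mathcal H_S$, we have $\sigma_q(\mathcal H_J)\gtrsim1$. By Lemma 5, $\mathrm{col}(\hat V\hat A^\ell)_{\ell<d}=\mathcal H_J\Lambda+O(\epsilon)$. Hence $\hat Q=Q+O(\epsilon)$.

The first block of (10), together with $\langle a,x\rangle_\ell=O(\epsilon)$, gives
$$\hat R_\ell=VA^\ell\langle x,y\rangle_0+W\langle a,a\rangle_\ell W^\dagger+O(\epsilon),\qquad0\le\ell<d.$$
It follows that
$$Z=EW^\dagger+O(\epsilon),\qquad E=Q\,(I_d\otimes P_JW)\,\mathrm{col}(\langle a,a\rangle_\ell)_{\ell<d}.$$
The columns $E_j$ vanish for $j\notin S$, so each column of $E^\dagger$ is $k$-sparse. By (5), $\hat B=E^\dagger+O(\epsilon)$. Thus $s_j=\|E_j\|+O(\epsilon)$, which proves the first claim.

Let $j\in S\setminus J$. Let $b$ be column $j$ of $\mathrm{col}(\langle a,a\rangle_\ell)_{\ell<d}$, with the entries indexed by $J$ set to zero in each block. One entry of $b$ is $\pi_j$. For some $\xi$,
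$$(I_d\otimes P_JW)\,b=\mathcal H_J\xi+E_j .$$
Applying $I_d\otimes P_S$ annihilates the left side, so $\|\xi\|\lesssim\|E_j\|$ by (13). Then (12) gives $\pi_j\le\|b\|\lesssim\|E_j\|$.

*Case (D).* By Lemma 5 and (13), $\sigma_q(P_S\hat V)\gtrsim1$. The vector $\phi_0$ defined by $\phi_0^\dagger=e_m^T(P_S\hat V)^+P_S$ satisfies $\phi_0^\dagger\hat V=e_m^T$ and $\|\phi_0\|\lesssim1$. Choose $\lambda_3$ so that it is feasible.

Let $f_\tau=P_J(y_\tau-z_my_{\tau-1})$. Then $X_m=\langle f,f\rangle_0+O(\epsilon)$. Since $\langle f,f\rangle_0\succeq0$, the same holds for $[X_m]_+$. For a feasible $\phi$, put
$$\nu_\tau=\phi^\dagger P_JWa_\tau,\qquad\tilde\nu_\tau=\nu_\tau-z_m\nu_{\tau-1}.$$
Lemma 5 gives $\phi^\dagger P_JV=\beta_me_m^T+O(\epsilon)$. Hence $\phi^\dagger f=\beta_mw^{(m)}+\tilde\nu+O(\epsilon)$, where $w^{(m)}$ is coordinate $m$ of $w$. The covariance of $w^{(m)}$ and $\tilde\nu$ involves only $\langle w,a\rangle_0$ and $\langle w,a\rangle_1$. By (D),
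$$\phi^\dagger[X_m]_+\phi=\|\beta_mw^{(m)}\|_{\rm rms}^2+\|\tilde\nu\|_{\rm rms}^2+O(\epsilon).$$
For $\phi_0$ we have $\nu=0$. The minimizer therefore has $\|\tilde\nu\|_{\rm rms}^2\lesssim\epsilon$. Since $\|\tilde\nu\|_{\rm rms}\ge(1-|z_m|)\|\nu\|_{\rm rms}$, we obtain $\Psi^\dagger P_JWa=O(\sqrt\epsilon)$. Also $\Psi^\dagger\hat V=I$ implies $\Xi V=O(\epsilon)$. Thus
$$\Xi y=P_JWa+O(\sqrt\epsilon). \tag{16}$$

Let $\mathbf y=t^{-1/2}[y_1,\dots,y_t]$. Let $\mathbf a=t^{-1/2}[a_1,\dots,a_t]$ with its rows in $J$ set to zero. The polar decomposition gives a partial isometry $U$ with $\mathbf yU^\dagger=\langle y,y\rangle_0^{1/2}$ and $\mathbf yU^\dagger U=\mathbf y$.

For positive semidefinite matrices, $\|X^{1/2}-X'^{1/2}\|\le\|X-X'\|^{1/2}$ [25, Theorem X.1.1]. With (6) and (16), this gives
$$\Xi[\hat R_0]_+^{1/2}=P_JW\mathbf aU^\dagger+O(\sqrt\epsilon).$$
By (5), $\hat B=\mathbf aU^\dagger+O(\sqrt\epsilon)$. Multiplying (16) by $I-U^\dagger U$ and using (12) gives $\mathbf a(I-U^\dagger U)=O(\sqrt\epsilon)$. Hence $\sqrt{s_j}=\sqrt{\pi_j}+O(\sqrt\epsilon)$ for every $j\notin J$. Both claims follow. ∎

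### G. Proof of Corollary 1

The coordinates $x'$ of $P_Sy$ in a basis of its span are an invertible linear image of $x$. Under (U), let $u=x'$. Under (D), let $u$ be the residual of the least-squares regression of $x'_\tau$ on $x'_{\tau-1}$. Define
$$\hat l=\langle y,u\rangle_0\langle x',u\rangle_0^{-1}x'.$$
This does not depend on the basis, so we may take $x'=x$. Then $\hat l-l=W\langle a,u\rangle_0\langle x,u\rangle_0^{-1}x$.

By (13), $\|\Pi^{-1}\|\lesssim1$. Under (U), $\langle a,u\rangle_0=O(\epsilon)$ and $\langle x,u\rangle_0=\Pi$. Under (D), the regression coefficient is $A+O(\epsilon)$, so $u=w+O(\epsilon)$. Then $\langle a,u\rangle_0=O(\epsilon)$ and $\langle x,u\rangle_0=\Omega+O(\epsilon)$. In both cases $\|\hat l-l\|_{\rm rms}\lesssim\epsilon$. ∎

### H. Proofs of Lemmas 7 and 8

Extending $x$ by zero changes $w$ within the relevant sums only at $\tau=1$ and $\tau=t+1$. These terms contribute $\lesssim1/t$ in $L^2$ to each covariance.

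Suppose that $u_\tau$ is $\mathcal F_{\tau+\ell-1}$-measurable and has fourth moment $\lesssim1$. Then the matrices $w_{\tau+\ell}u_\tau^\dagger$ are martingale differences with second moments $\lesssim1$. Their sum over at most $t$ instants, divided by $t$, has $L^2$ norm $\lesssim t^{-1/2}$. This covers $\langle w,x\rangle_\ell$ for $\ell\ge1$. In case (ii) it also covers $\langle w,a\rangle_\ell$ for $\ell\ge-1$.

In case (i), for $|\ell|<2d$, write
$$x_{\tau+\ell}=A^{\Delta+\ell}x_{\tau-\Delta}+\sum_{i=0}^{\Delta+\ell-1}A^iw_{\tau+\ell-i}.$$
The first matrix has norm at most $1/t$. For each $i$, the martingale bound applies to $w_{\tau+\ell-i}a_\tau^\dagger$, and $\sum_i\|A^i\|\le\kappa$. This proves Lemma 7.

For Lemma 8, condition on $(x,a)$. The vectors $\tilde y_\tau$ are then independent with means $y_\tau$. With $X=y_\tau y_\tau^\dagger+\Sigma$, the mean of $\tilde y_\tau\tilde y_\tau^\dagger$ is $X+(\rho^{-1}-1)\,\mathrm{diag}X$. Hence (11) is conditionally unbiased. Each summand of $\hat R_\ell$ is conditionally independent of all but at most two others. The sum of their second moments is $\lesssim t$. Dividing by $t^2$ proves the claim. ∎

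### I. Proof of Theorem 3

(a) Write $h_1=W(b_1+b_2)$, where $b_1,b_2$ have disjoint supports of size at most $k$ and $b_1\ne0$. Let $\xi$ be an independent copy of the first modal coordinate $x^{(1)}$. Attack $i$ is $c=b_i(\xi-x^{(1)})$, whose injection is $b_i\xi$.

The first mode contributes $Wb_1\xi+Wb_2x^{(1)}$ under attack 1, and $Wb_1x^{(1)}+Wb_2\xi$ under attack 2. These have the same law and are independent of the other modes.

(b) Let $A_0$ be one half of the cyclic shift $e_i\mapsto e_{i+1}$ on $\mathbb C^q$. Two groups $S_1,S_2$ of $q$ buses each read the whole state. One further bus reads coordinate $q$. The noise is standard complex Gaussian, and there are no losses.

The modes are the $q$th roots of unity divided by two. Every entry of every mode shape has modulus $n^{-1/2}$, and each group determines the state. Thus (A1), (A2) and (A4) hold with polynomial $\kappa$. The excitation below has covariance at least $I$, so (A3) and the bound on $\langle w,w\rangle_0$ hold with high probability for $t$ above a polynomial in $n$.

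Let $u_\tau\in\mathbb C^q$ and $\omega_\tau\in\mathbb C$ be independent standard white Gaussian sequences. Define the stationary processes
$$\xi_\tau=A_0\xi_{\tau-1}+u_\tau,\qquad\eta_\tau=A_0\eta_{\tau-1}+e_1\omega_\tau .$$
In scenario 1 the state is $\xi$, and the intruder adds the independent signal $\eta$ on $S_1$. In scenario 2 the state is $x=\xi+\eta$, and the intruder adds $-\eta$ on $S_2$.

We check that the second intruder has latency one. The excitation is $w=u+e_1\omega$. The sequence $\omega'=(\omega-u^{(1)})/2$ is independent of $w$ and has variance $1/2$. Since $\omega=w^{(1)}/2+\omega'$,
$$-\eta_\tau=-\tfrac12e_1x^{(1)}_\tau+a_\tau,\qquad a_\tau=-A_0\eta_{\tau-1}+e_1\big(\tfrac12(A_0x_{\tau-1})^{(1)}-\omega'_\tau\big).$$
Let $\mathcal F_\tau$ be generated by $w$ up to time $\tau$ and $\omega'$ up to time $\tau+1$. Then $a_\tau$ is $\mathcal F_{\tau-1}$-measurable and $\mathbb E[w_\tau\mid\mathcal F_{\tau-1}]=0$. In both scenarios, the first attacked bus has expected power at least $1/2$.

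The noiseless readings are $(\xi+\eta,\ \xi,\ \xi^{(q)})$ in scenario 1 and $(\xi+\eta,\ \xi,\ \xi^{(q)}+\eta^{(q)})$ in scenario 2. The variance of $\eta^{(q)}_\tau$ is $4^{1-q}/(1-4^{-q})\le8\cdot4^{-q}$. By convexity, the Kullback–Leibler divergence between the two laws of $M$ is at most $8t\,4^{-q}$. For $t\le4^{q-3}$, Pinsker's inequality bounds their total variation distance by $1/4$. Since $S_1$ and $S_2$ are disjoint, the two success probabilities sum to at most $5/4$.

(c) Given $[b,\,G]U$, generate $y_\tau=[b,\,G]U\xi_\tau$. Here $\xi$ has independent stationary real Gaussian coordinates, each autoregressive with coefficient $1/2$ and unit excitation. The process $U\xi$ has the same law as $\xi$. Hence $y=Gx+b\xi'$, where $x$ follows (2) with $A=I/2$ and $\xi'$ is a scalar process independent of $x$. This is an instance with $W=I$, $K=0$ and $S=\operatorname{supp}b$. Its intruder is independent of the state, so it has every latency.

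With high probability, $|S|<n/2$ and all nonzero entries of $b$ exceed $n^{-3}$ in modulus. Conditions (A2)–(A4) hold with polynomial $\kappa$, by the argument of Section III-B for real Gaussians. With polynomially many samples, the assumed method returns $S$. The rows of $G$ outside $S$ have full column rank. Therefore $b$ spans the vectors in the given column space that vanish outside $S$, and it is found by solving a linear system. ∎
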